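# Primal-Dual Affine Programming by Positive Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual affine program consists of two problems:

> Maximize $\mathbf c(\vec x)-d$ subject to $A(\vec x)\le \vec b$, and minimize $\mathbf y(\vec b)-d$ subject to $\mathbf y\ge 0$ and $\mathbf y\circ A=\mathbf c$.

Chih extended the Existence-Duality Theorem for such programs to vector spaces of any dimension over an ordered division ring. The constraint space is ordered by the orthant cone of a basis, and every linear dependence class of the rows of $A$ is assumed finite.

We give a short, self-contained proof under the same hypotheses, including equality of the optimal values. We extend the objective from the image of $A$ one vector at a time, beginning with $\vec b$. At each step, positivity needs to be tested on only one vector of each support, so the new value has only finitely many bounds to satisfy. When both programs are feasible, the greatest lower bound at $\vec b$ gives both optimal solutions. The proof uses no theorem of the alternative, elimination of variables, pivoting or oriented matroids.

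## Notation and Conventions

| Symbol | Meaning |
|---|---|
| $R$ | an ordered division ring, not necessarily commutative or Archimedean |
| $X$ | a left $R$ vector space |
| $Y$ | a left $R$ vector space with basis $(e_i)_{i\in I}$, called $Y^*$ in [Chi13] |
| $\operatorname{supp}(u)$ | the finite set $\{i:u_i\ne0\}$, for $u=\sum u_ie_i\in Y$ |
| $u\le v$ | $u_i\le v_i$ for all $i\in I$ |
| $V_\oplus$ | $\{v\in V:v\ge0\}$, for a subspace $V\subseteq Y$ |
| $Y_J,\ u_J$ | the span of $\{e_i:i\in J\}$, and the vector $\sum_{i\in J}u_ie_i$ |

A *functional* is a left linear map into $R$. A functional on a subspace $V\subseteq Y$ is *positive* if it is non-negative on $V_\oplus$. As in [Chi13], we assume the axiom of choice.

## 1 Introduction: The Existence-Duality Problem

### 1.1 The Goal

The duality theory in Chih's dissertation culminates in the generalized Existence-Duality Theorem [Chi13, Theorem 6.4.4]. The proof there passes through Farkas' Lemma, theorems of the alternative, complementary slackness and oriented matroid programming. Our goal is to obtain the theorem directly from the definitions.

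### 1.2 General Framework

**Definition 1.2.1.** Let $A:X\to Y$ be linear, $\vec b\in Y$, $\mathbf c$ a functional on $X$, and $d\in R$. The *primal* and *dual programs* are:

- **(P)** Maximize $f(\vec x)=\mathbf c(\vec x)-d$ over all $\vec x\in X$ with $A(\vec x)\le\vec b$.
- **(D)** Minimize $g(\mathbf y)=\mathbf y(\vec b)-d$ over all positive functionals $\mathbf y$ on $Y$ with $\mathbf y\circ A=\mathbf c$.

A program is *feasible* if its constraints have a solution. We call (P) *unbounded* if for each $s\in R$ some feasible $\vec x$ has $f(\vec x)\ge s$. We call (D) *unbounded* if for each $s\in R$ some feasible $\mathbf y$ has $g(\mathbf y)\le s$.

**Remark 1.2.2 (Weak Duality).** If $\vec x$ and $\mathbf y$ are feasible, then
$$g(\mathbf y)-f(\vec x)=\mathbf y\big(\vec b-A(\vec x)\big)\ge0 .$$
Hence feasible solutions of equal value are both optimal, and if one program is unbounded then the other is infeasible.

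**Definition 1.2.3.** The *rows* of $A$ are the functionals $\alpha_i(\vec x)=A(\vec x)_i$. A *relation* is a functional $\lambda$ on $Y$ with $\lambda\circ A=0$, that is, $\sum_i\alpha_i\cdot\lambda(e_i)=0$. Its *support* $\{i:\lambda(e_i)\ne0\}$ may be infinite. A non-zero relation is *minimal* if its support does not properly contain that of another non-zero relation.

The *linear dependence classes* of $A$ are the parts of the finest partition of $I$ in which the support of each minimal relation lies within one part.

**Remark 1.2.4.** Chih places two rows in one class when one of them occurs in an expression of the other as a possibly infinite combination of rows [Chi13, Definitions 4.2.2 and 4.3.19, and §6.1]. Solving a minimal relation for one of its rows shows that each class above lies within one of his. His finiteness hypothesis therefore implies ours.

It does not matter whether repeated rows are counted separately. A zero row is a class by itself, and a non-zero row occurs only finitely often because each $A(\vec x)$ has finite support.

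### 1.3 Earlier Proofs and Their Difficulties

For finitely many rows, the short algebraic proofs known to us follow three routes.

The first begins with Farkas' Lemma, which has very short proofs by Bartl [Bar12] and by Conforti, Di Summa and Zambelli [CDZ07]. Duality must then be deduced from it. The usual deduction applies the lemma to a combined primal-dual system, separates cases according to a homogenizing multiplier, and treats unboundedness by a further argument [vS24, §3]. That combined system relies on commutativity, since the primal and dual unknowns multiply the entries of $A$ from opposite sides. Bartl [Bar07] develops the Farkas route over ordered division rings, and Chih follows him. Dvorak and Kolmogorov [DK26] formalize Farkas' Lemma over ordered division rings and strong duality over ordered fields.

The second route is Fourier–Motzkin elimination [Kuh56]. It produces a sequence of new systems, and keeps track of each new inequality as a combination of the original ones.

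The third route works with bases or vertices. It needs an anti-cycling rule or a perturbation to deal with degeneracy [Bla77, FW14].

### 1.4 Summary of Results

We prove the Existence-Duality Theorem for finite linear dependence classes (Theorem 3.3.1) from three lemmas. Lemma 2.2.1 reduces positivity to one test per support. Lemma 2.3.1 extends a positive functional by one dimension. Lemma 3.2.1 is plain linear algebra and is needed only when $I$ is infinite.

The simplification over the routes above is that the program is never transformed and no multipliers are tracked. The existence of a primal optimum and the absence of a duality gap come from the same finite maximum. Dual unboundedness is the case in which that maximum would be over the empty set. For finite classes, Farkas' Lemma and complementary slackness then follow as corollaries.

## 2 Positive Functionals and Their Extensions

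### 2.1 Introduction

Both ideas in this section are classical. The subtraction in Lemma 2.2.1 is the familiar support-reduction step from the theory of elementary vectors [Roc69]. Kager [Kag22] uses it to show that finitely generated real cones are closed. Choosing a new value between lower and upper bounds is the step in the Hahn–Banach theorem and in M. Riesz's extension theorem [Rie23], and also in Fourier–Motzkin back-substitution.

The closest earlier work we know is that of Mirkil [Mir57], who ties positive extension to polyhedrality in finite dimensional real spaces. Our contribution is to combine the two steps so that they give the whole Existence-Duality Theorem without suprema. We do not know of an earlier proof arranged in this way.

### 2.2 Tools

**Lemma 2.2.1 (One Test per Support).** *Let $U$ be a subspace of $Y$. Let $T\subseteq U_\oplus$ contain, for each $u\in U_\oplus$, a vector with the same support as $u$. Then every functional $\psi$ on $U$ that is non-negative on $T$ is positive.*

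*Proof.* Otherwise, choose $u\in U_\oplus$ with $\psi(u)<0$ and with support as small as possible. Then $u\neq 0$. Take $\tau\in T$ with the same support, and put
$$r=\min\{u_i\tau_i^{-1}:i\in\operatorname{supp}(u)\}>0 .$$
The vector $u-r\tau$ lies in $U_\oplus$ and has smaller support than $u$. But $\psi(u-r\tau)=\psi(u)-r\psi(\tau)<0$, a contradiction. $\square$

### 2.3 The Extension Lemma

**Lemma 2.3.1 (One-Step Extension).** *Let $J\subseteq I$ be finite, let $\varphi$ be a positive functional on a subspace $V\subseteq Y_J$, and let $b\in Y_J$. Call $t\in R$ admissible if $\varphi$ has a positive extension to $V+Rb$ with value $t$ at $b$. Then at least one of the following holds:*

*(a) $\varphi(v)$ is admissible for some $v\in V$ with $v\le b$.*

*(b) There is a $t_0\in R$ such that every $t\le t_0$ is admissible.*

*Proof.* If $b\in V$, then (a) holds with $v=b$. Otherwise each $t\in R$ defines an extension $\varphi_t(v+rb)=\varphi(v)+rt$ to $U=V+Rb$.

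Since $J$ has finitely many subsets, there is a finite set $T\subseteq U_\oplus$ as in Lemma 2.2.1. Scale its members by positive scalars so that the coefficient of $b$ in each is $0$, $1$ or $-1$. Those with coefficient $0$ lie in $V_\oplus$, where $\varphi_t$ is non-negative. The others have the forms $b-v$ with $v\in L$ and $v'-b$ with $v'\in H$, for finite sets $L,H\subseteq V$. By Lemma 2.2.1, $t$ is admissible provided that
$$\varphi(v)\le t\ \text{ for all } v\in L,\qquad\text{and}\qquad t\le\varphi(v')\ \text{ for all } v'\in H .$$

For $v\in L$ and $v'\in H$ we have $v\le b\le v'$, and so $\varphi(v)\le\varphi(v')$. If $L\ne\emptyset$, then $\max_{v\in L}\varphi(v)$ is therefore admissible, and (a) holds. If $L=\emptyset$, then only finitely many upper bounds remain, and (b) holds. $\square$

**Corollary 2.3.2.** *If $J$ is finite, every positive functional on a subspace of $Y_J$ has a positive extension to $Y_J$.*

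*Proof.* In either case of Lemma 2.3.1 some value is admissible. Apply the lemma with $b=e_j$ for each $j\in J$ in turn. $\square$

### 2.4 Conclusion

Over a finite set of coordinates, positive functionals always extend. The value at one chosen vector $b$ can either be made equal to the value at some $v\le b$ in the original subspace, or be made arbitrarily low. These outcomes will become optimality and dual unboundedness.

## 3 Existence and Duality

### 3.1 Introduction

Throughout this section $W=A(X)$. We first split $W$ along the linear dependence classes, and then apply Section 2 to the pieces. The idea of this splitting is Chih's [Chi13, §4.3]. We prove it using the fundamental relations of a basis, a standard device from matroid theory.

### 3.2 Decomposition

**Lemma 3.2.1.** *If $J$ is a union of linear dependence classes and $w\in W$, then $w_J\in W$.*

*Proof.* Choose $B\subseteq I$ so that the cosets $e_k+W$, $k\in B$, form a basis of $Y/W$. For $k\in B$ let $\lambda_k(u)$ be the $k$th coordinate of $u+W$. The $\lambda_k$ are non-zero relations, and their common kernel is $W$.

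Let $\mu$ be a relation whose support lies in that of $\lambda_k$. Then $\mu=\lambda_k\cdot\mu(e_k)$, because both sides vanish on $W$ and agree on $e_l$ for every $l\in B$. So $\mu$ is zero or has the same support as $\lambda_k$.

Thus $\lambda_k$ is minimal, and its support is either contained in $J$ or disjoint from $J$. In the first case $\lambda_k(w_J)=\lambda_k(w)=0$, and in the second $\lambda_k(w_J)=0$ directly. Hence $w_J\in W$. $\square$

### 3.3 The Existence-Duality Theorem

**Theorem 3.3.1 (Existence-Duality Theorem).** *Let (P) and (D) be as in Definition 1.2.1, over an ordered division ring $R$. Suppose that every linear dependence class of $A$ is finite. Then exactly one of the following holds:*

1. *Neither (P) nor (D) is feasible.*
2. *(P) is infeasible and (D) is unbounded.*
3. *(D) is infeasible and (P) is unbounded.*
4. *(P) and (D) have optimal solutions $\vec x$ and $\mathbf y$, and $f(\vec x)=g(\mathbf y)$.*

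(In case 3 of [Chi13, Theorem 6.4.4], the second "dual" is a misprint for "primal".)

*Proof.* The four cases differ in which programs are feasible, so at most one holds.

Suppose first that some $\vec z\in X$ has $A(\vec z)\le0$ and $\mathbf c(\vec z)>0$. A feasible $\mathbf y$ would give $\mathbf c(\vec z)=\mathbf y(A(\vec z))\le0$, so (D) is infeasible. If $\vec x$ is feasible, then so is $\vec x+r\vec z$ for each $r\ge0$, and $f(\vec x+r\vec z)=f(\vec x)+r\,\mathbf c(\vec z)$ takes every value above $f(\vec x)$. So (1) or (3) holds.

Suppose now that there is no such $\vec z$. Then $A(\vec x)\ge0$ implies $\mathbf c(\vec x)\ge0$. In particular $\mathbf c$ vanishes on $\operatorname{Ker}(A)$, and
$$\varphi(A(\vec x)):=\mathbf c(\vec x)$$
defines a positive functional on $W$. The feasible solutions of (D) are exactly the positive extensions of $\varphi$ to $Y$.

Let $K$ be the union of the finitely many classes that meet $\operatorname{supp}(\vec b)$. Call $K$ and the remaining classes *blocks*. Each block is finite, and by Lemma 3.2.1, $W$ is the direct sum of the spaces $W_J=W\cap Y_J$ over the blocks $J$.

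Apply Lemma 2.3.1 to $\varphi|_{W_K}$ and $\vec b\in Y_K$. Every admissible $t$ equals $\mathbf y(\vec b)$ for some feasible $\mathbf y$. Indeed, by Corollary 2.3.2 we may continue the corresponding positive extension from $W_K+R\vec b$ to $Y_K$, and extend $\varphi|_{W_J}$ positively to $Y_J$ for every other block $J$. The direct sum of these functionals is the required $\mathbf y$.

In case (a) of Lemma 2.3.1, write $v=A(\vec x)$. Then $\vec x$ is feasible, and some feasible $\mathbf y$ has $\mathbf y(\vec b)=\varphi(v)=\mathbf c(\vec x)$. By weak duality, (4) holds. In case (b), (D) is unbounded, so by weak duality (2) holds. $\square$

### 3.4 Duality Results

**Corollary 3.4.1 (Farkas' Lemma).** *Suppose that every linear dependence class of $A$ is finite. Then $\mathbf c=\mathbf y\circ A$ for some positive $\mathbf y$ if and only if $A(\vec x)\le0$ implies $\mathbf c(\vec x)\le0$.*

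*Proof.* Necessity is immediate. For sufficiency take $\vec b=0$. Then (P) is feasible and not unbounded, so case (4) holds and (D) is feasible. $\square$

**Corollary 3.4.2 (Strong Duality and Complementary Slackness).** *Suppose that every linear dependence class of $A$ is finite. For feasible $\vec x$ and $\mathbf y$, the following are equivalent:*

*(a) $\vec x$ and $\mathbf y$ are both optimal.*

*(b) $f(\vec x)=g(\mathbf y)$.*

*(c) $\mathbf y(e_i)=0$ whenever $\alpha_i(\vec x)<b_i$.*

*Proof.* Both programs are feasible, so case (4) holds. With weak duality, this makes (a) and (b) equivalent. Also
$$g(\mathbf y)-f(\vec x)=\sum_i\big(b_i-\alpha_i(\vec x)\big)\,\mathbf y(e_i)$$
is a finite sum of non-negative terms, so (b) and (c) are equivalent. $\square$

### 3.5 A Counterexample

**Example 3.5.1** ([Chi13, Example 5.3.9]). Let $R=\mathbb R$, let $X$ consist of the finitely supported sequences $(x_1,x_2,\dots)$, and let $I=\{0,1,2,\dots\}$. Put
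$$\alpha_0(\vec x)=\sum_{n\ge1}x_n,\qquad \alpha_n(\vec x)=-x_n\ \ (n\ge1),\qquad \vec b=e_0,\qquad \mathbf c(\vec x)=\sum_{n\ge1}\frac{n}{n+1}\,x_n .$$
On the feasible region, $\mathbf c$ has supremum $1$ and does not attain it. So none of the four cases holds.

The relations here are the functionals that take the same value at every $e_i$, so $I$ is a single infinite class. Thus the finiteness hypothesis cannot simply be dropped. The example also shows that relations of infinite support must be counted in Definition 1.2.3.

### 3.6 Conclusion

When the linear dependence classes are finite, the four outcomes are decided by two questions. The first is whether $\mathbf c$ defines a positive functional on $A(X)$. The second is whether any vector of $A(X)$ lies below $\vec b$. Neither commutativity nor completeness of $R$ was used.

## 4 Future Direction

Finiteness of the classes served only to make the sets $L$ and $H$ in Lemma 2.3.1 finite. Chih asks for a necessary and sufficient condition for Farkas' Lemma in infinite dimensions [Chi13, Chapter 8], and we do not settle that question. The proof above suggests looking for conditions on $A$ under which infinite families of lower and upper bounds still leave an admissible value at every step.
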